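\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rge}{\mathbb{R}_{+}}
\newcommand{\Zge}{\mathbb{Z}_{+}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\BL}{\mathcal{B}|_{[0,L-1]}}
\newcommand{\ccone}{\mathbf{cvxcone}\,}
\newcommand{\conv}{\mathbf{conv}\,}
\newcommand{\rank}{\mathbf{rank}}
\newcommand{\col}{\mathbf{col}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\transpose}{\mathsf{T}}

\title{\Large\bfseries A direct proof of the data-driven
representation theorem for positive behaviors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns a theorem of Padoan, D\"orfler, and Lygeros, which
determines when the columns of a Hankel matrix generate the cone of
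finite-length trajectories of a positive linear system. We give a short
proof from the definitions, with no convex duality and no results from
the theory of non-negative matrices. The proof also shows that the
non-negative rank condition in the theorem is redundant. The same
argument yields a representation of positive affine systems, for which
the convex hull representation stated in the original work fails. Small
examples illustrate the results.
\end{abstract}

\section{Introduction}

Much of data-driven control rests on the fact that one well-chosen
experiment can describe a whole system. For a linear time-invariant
(LTI) system, the fundamental lemma~\cite{willems2005note} and its
refinement in~\cite{markovsky2023} say when the windows of a measured
trajectory span all trajectories of the same length.

For positive systems, it is natural to allow only non-negative
combinations of windows. Padoan, D\"orfler, and
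Lygeros~\cite[Theorem~2]{padoan2023} proved that these exhaust the
behavior exactly when two conditions hold: the Hankel matrix of the data
has a prescribed non-negative rank, and the matrix of inputs and states
contains a monomial submatrix of full order.

Our aim is to prove this theorem with as little machinery as possible.
When trajectories are labeled by their input and initial state, the
behavior becomes a non-negative orthant. A set of non-negative vectors
generates the orthant precisely when it has a non-zero member on each
coordinate axis, and this is the monomial condition.

\textbf{Contributions}: (i) We give a self-contained proof of both
directions of~\cite[Theorem~2]{padoan2023}, with no added hypothesis.
(ii) We show that the monomial condition alone is necessary and
sufficient, so that no non-negative rank has to be computed. (iii) We
give a counterexample to the affine
analogue~\cite[Theorem~3]{padoan2023}, whose proof is omitted there, and
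we prove a replacement. References to~\cite{padoan2023} are to its arXiv
version of October 2023.

\textbf{Related work}: The only earlier proof known to us is that
of~\cite{padoan2023}. It passes to polar
cones~\cite[Theorem~14.1]{rockafellar1970} and applies Haar's
lemma~\cite{dam1997} four times. It also uses two lemmas on non-negative
rank~\cite{cohen1993} and a characterization of non-negative matrices
with a non-negative right inverse~\cite{plemmons1973}. None of these
tools is needed here. We retain from~\cite{padoan2023} the
parametrization of the behavior by an injective matrix and the resulting
factorization of the Hankel matrix, which is familiar from state-space
proofs of the fundamental lemma~\cite{vanwaarde2020}. The simplification
comes from canceling the injective factor at the outset, in the equality
of cones itself. The remaining step, on generators of the orthant, is a
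classical observation which we prove in three sentences. It also
underlies the monomial test for positive
reachability~\cite{coxson1987,farina2000}. Affine systems without sign
constraints are treated in~\cite{martinelli2022,padoan2025}. Subtracting
an offset trajectory, as we do below, is a device found
in~\cite{padoan2025}.

\textbf{Paper organization}: Section~\ref{sec:behaviors} fixes the
setting. Section~\ref{sec:main} states the theorem and its affine
counterpart. Section~\ref{sec:examples} contains examples, and
Section~\ref{sec:conclusion} concludes. The appendix contains the
proofs.

\textbf{Notation}: We write $\Zge$ and $\Rge$ for the non-negative
integers and reals, $e_i$ for the $i$-th unit vector, $\ones$ for the
all-ones vector, and $\col$ for vertical stacking. Inequalities are
entrywise. The shift is $(\sigma w)(t)=w(t+1)$, and the window
$w|_{[s,t]}$ is identified with $\col(w(s),\ldots,w(t))$. For a matrix
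$G$ with $k$ columns, $\ccone G=G\,\Rge^k$ is the set of non-negative
combinations of the columns, and $\conv G$ is their convex hull.

\section{Positive behaviors}\label{sec:behaviors}

\subsection{Positive linear systems}

Consider the system
\begin{equation}\label{eq:linear}
\sigma x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
where $x(t)\in\R^n$, $u(t)\in\R^m$, and $y(t)\in\R^p$ for $t\in\Zge$,
with $n\ge1$ and $m\ge0$. It is \textit{positive} if $x$ and $y$ are
non-negative whenever $x(0)$ and $u$ are. Its \textit{behavior} is then
\begin{equation}\label{eq:behavior}
\B=\{(u,y): u\ge0,\ \eqref{eq:linear}\text{ holds with }x(0)\ge0\},
\end{equation}
and $\BL=\{w|_{[0,L-1]}:w\in\B\}$. The sign constraints
in~\eqref{eq:behavior} are implicit in the statement
of~\cite[Theorem~2]{padoan2023}, and are expressed by the identity that
opens its proof.

As in~\cite{padoan2023}, a system of \textit{order} $n$ and \textit{lag}
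$\ell$ comes with a minimal representation~\eqref{eq:linear}, and $\ell$
is the least positive integer such that
\begin{equation}\label{eq:lag}
\rank\ \col(C,CA,\ldots,CA^{\ell-1})=n .
\end{equation}
No consequence of minimality other than~\eqref{eq:lag} is used.

\subsection{Non-negative rank and monomial submatrices}

The \textit{non-negative rank} $\rank_+G$ of a matrix $G\ge0$ is the
least inner dimension of a factorization $G=PQ$ with $P,Q\ge0$. A square
matrix is \textit{monomial} if each row and each column has exactly one
non-zero entry. Thus, a non-negative matrix with $r$ rows has a monomial
submatrix of order $r$ exactly when its columns include a positive
multiple of each of $e_1,\ldots,e_r$.

\section{From time series to positive\\ linear and affine systems}
\label{sec:main}

Let $w_d=(u_d,y_d)$ be a measured trajectory in $\B|_{[0,T-1]}$, and let
$x_d\ge0$ be its state trajectory. Given a horizon $1\le L\le T$, put
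\[
r=mL+n,\qquad N=T-L+1,
\]
and, for $t=0,\ldots,N-1$, define
\[
h_t=w_d|_{[t,t+L-1]},\qquad
z_t=\col\big(u_d|_{[t,t+L-1]},\,x_d(t)\big).
\]
The \textit{Hankel matrix} and the \textit{input-state matrix} are
\[
H=[\,h_0\ \cdots\ h_{N-1}\,],\qquad
Z=[\,z_0\ \cdots\ z_{N-1}\,]\in\Rge^{r\times N}.
\]
In~\cite{padoan2023}, they are written $H_L(w_d)$ and
$\col(H_L(u_d),H_1(x_d))$.

\subsection{Positive linear models over finite horizons}

\begin{theorem}[Conical representation]\label{thm:main}
Let~\eqref{eq:linear} be a positive system of order $n$ and lag $\ell$,
and let $\ell\le L\le T$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\BL=\ccone H$.
\item[(ii)] $Z$ has a monomial submatrix of order $mL+n$.
\item[(iii)] Statement (ii) holds and $\rank_+H=mL+n$.
\end{itemize}
\end{theorem}

The equivalence of (i) and (iii) for $L>\ell$
is~\cite[Theorem~2]{padoan2023}. By the equivalence with (ii), the zero
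pattern of $Z$ alone decides whether the data represent the behavior.

\subsection{Positive affine models over finite horizons}

For the affine system
\begin{equation}\label{eq:affine}
\sigma x=Ax+Bu+E,\qquad y=Cx+Du+F,
\end{equation}
define positivity, order, lag, $\B$, $H$, and $Z$ as above. It is stated
in~\cite[Theorem~3]{padoan2023} that, for $L>\ell$, one has
$\BL=\conv H$ if and only if (ii) holds and
\begin{equation}\label{eq:affine-rank}
\rank_+\,\col(H,\ones^{\transpose})=mL+n+1 .
\end{equation}
These conditions can be met (see Section~\ref{sec:examples}), yet the
equality never holds. The behavior is instead a translated cone.

\begin{corollary}[Affine systems]\label{cor:affine}
Let~\eqref{eq:affine} be a positive system of order $n$ and lag $\ell$,
and let $\ell\le L\le T$. Let $b$ be its trajectory of length $L$ with
zero input and zero initial state. Then
\begin{equation}\label{eq:affine-rep}
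\BL=b+\ccone(H-b\ones^{\transpose})
\end{equation}
if and only if $Z$ has a monomial submatrix of order $mL+n$. Moreover,
$\BL\ne\conv H$ for every choice of data.
\end{corollary}

Using~\eqref{eq:affine-rep} requires the vector $b$, which can be
recorded in one further experiment of length $L$.

\begin{remark}[Infinite horizons]
The remaining theorem of that paper, \cite[Theorem~1]{padoan2023}, is
independent of those above. Given an infinite trajectory $w_d$, let $S$
be the conical, convex, or affine hull of $\{\sigma^tw_d:t\in\Zge\}$.
The theorem says that the closure $\overline S$, under pointwise
convergence, is the smallest closed shift-invariant set of that type
containing $w_d$. Indeed, closure preserves the type, and
$\sigma\overline S\subseteq\overline S$ because $\sigma$ is linear and
continuous. Any other such set contains the shifts of $w_d$, hence $S$,
hence $\overline S$. This verification already appears
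in~\cite{padoan2023}. We only note that it does not need the
intersection property invoked there.
\end{remark}

\section{Informative and uninformative experiments}\label{sec:examples}

\textit{The rank condition is not sufficient.} Take $\sigma x=x+u$ and
$y=x$, so that $m=n=\ell=1$. With $L=2$, $u_d=(0,1,0,0)$, and
$x_d(0)=a\ge0$, we get
\[
Z=\begin{bmatrix}0&1&0\\1&0&0\\a&a&a+1\end{bmatrix},\qquad
H=\begin{bmatrix}0&1&0\\a&a&a+1\\1&0&0\\a&a+1&a+1\end{bmatrix}.
\]
The three columns of $H$ are independent, so $\rank_+H=3=mL+n$ for every
$a\ge0$. Yet (ii) holds only for $a=0$. For $a>0$, every column of $H$
has $y(0)>0$, so $\ccone H$ misses all non-zero trajectories that start
at rest.

\textit{The Leslie model.} In the example of~\cite{padoan2023}, the
matrix $A$ sends $e_1,e_2,e_3,e_4$ to $e_2,e_3,e_4,e_1$, and
$C=[\,0\ 0\ 1\ 1\,]$, $m=0$, $x_d(0)=e_1$, $L=4$, and $T=7$.
Condition~\eqref{eq:lag} fails there, since $v=\col(1,-1,1,-1)$
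satisfies $Av=-v$ and $Cv=0$. The conclusion $\BL=\ccone H$ is
nevertheless correct. It follows from $Z=I$ and the
identities~\eqref{eq:factor} below, which do not rely on~\eqref{eq:lag}.

\textit{An affine counterexample.} Take $\sigma x=x+1$ and $y=x$, a
system used for another purpose in~\cite[Example~1]{padoan2025}. Here
$m=0$ and $n=\ell=1$. With $L=2$ and $w_d=(0,1,2)$, we get
\[
Z=\begin{bmatrix}0&1\end{bmatrix},\qquad
H=\begin{bmatrix}0&1\\1&2\end{bmatrix},
\]
so both (ii) and~\eqref{eq:affine-rank} hold. However, $\conv H$ is a
segment, whereas $\B|_{[0,1]}=\{\col(s,s+1):s\ge0\}$ is a half-line.
Formula~\eqref{eq:affine-rep}, with $b=\col(0,1)$, gives this half-line.

\section{Conclusion}\label{sec:conclusion}

In input-state coordinates, representing a positive behavior by data
amounts to generating an orthant. This gives a short proof of the
theorem of Padoan, D\"orfler, and Lygeros, removes its rank condition,
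and, after a translation, covers positive affine systems.

\appendix

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For solutions of~\eqref{eq:linear} of any sign, the window
$(u,y)|_{[0,L-1]}$ is a linear function $Mz$ of
\[
z=\col\big(u|_{[0,L-1]},\,x(0)\big)\in\R^r .
\]
Positivity gives $Me_i\ge0$ for all $i$, that is, $M\ge0$.
Definition~\eqref{eq:behavior} and time-invariance give, respectively,
\begin{equation}\label{eq:factor}
\BL=M\,\Rge^r,\qquad H=MZ .
\end{equation}
The matrix $M$ is injective: if $Mz=0$, then $u(t)=0$ and
$CA^tx(0)=y(t)=0$ for $0\le t<L$, so $x(0)=0$ by~\eqref{eq:lag}.

(i)$\,\Leftrightarrow\,$(ii). By~\eqref{eq:factor}, statement (i) reads
$M\,\Rge^r=MZ\,\Rge^N$. Since $M$ is injective, this is equivalent to
\begin{equation}\label{eq:orthant}
\Rge^r=Z\,\Rge^N .
\end{equation}
If the columns of $Z\ge0$ include a positive multiple of every $e_i$,
then~\eqref{eq:orthant} holds. Conversely, if~\eqref{eq:orthant} holds,
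then each $e_i$ is a sum $\sum_t g_tz_t$ with all $g_t\ge0$. Some term
is non-zero, and it satisfies $0\le g_tz_t\le e_i$ because all terms are
non-negative. Hence this $z_t$ is a positive multiple of $e_i$.

(ii)$\,\Leftrightarrow\,$(iii). If (ii) holds, then $Z$ has rank $r$,
and so does $H=MZ$, since $M$ is injective. Thus no factorization of $H$
has inner dimension below $r$, while $MZ$ is a non-negative one of inner
dimension $r$. Hence $\rank_+H=r$. The converse is immediate.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:affine}]
The window of~\eqref{eq:affine} determined by $z$ is $b+Mz$, where $M$
is defined from $(A,B,C,D)$ as above and is again injective
by~\eqref{eq:lag}. Therefore
\[
\BL=b+M\,\Rge^r,\qquad H-b\ones^{\transpose}=MZ .
\]
Subtracting $b$ and canceling $M$ shows that~\eqref{eq:affine-rep} is
equivalent to~\eqref{eq:orthant}, and hence to the monomial condition.
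Finally, $M\ne0$, so $\BL$ is unbounded, whereas $\conv H$ is bounded.
\end{proof}

\begin{thebibliography}{12}

\bibitem{willems2005note}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor, ``A
note on persistency of excitation,'' \emph{Syst. Control Lett.},
vol.~54, no.~4, pp.~325--329, 2005.

\bibitem{markovsky2023}
I.~Markovsky and F.~D\"orfler, ``Identifiability in the behavioral
setting,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~3,
pp.~1667--1677, 2023.

\bibitem{padoan2023}
A.~Padoan, F.~D\"orfler, and J.~Lygeros, ``Data-driven representations
of conical, convex, and affine behaviors,'' in \emph{Proc. 62nd IEEE
Conf. Decision and Control}, 2023; arXiv version, October 2023.

\bibitem{rockafellar1970}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.

\bibitem{dam1997}
A.~A. ten Dam, ``Unilaterally constrained dynamical systems,'' Ph.D.
dissertation, University of Groningen, 1997.

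\bibitem{cohen1993}
J.~E. Cohen and U.~G. Rothblum, ``Nonnegative ranks, decompositions, and
factorizations of nonnegative matrices,'' \emph{Linear Algebra Appl.},
vol.~190, pp.~149--168, 1993.

\bibitem{plemmons1973}
R.~J. Plemmons, ``Regular nonnegative matrices,'' \emph{Proc. Amer.
Math. Soc.}, vol.~39, pp.~26--32, 1973.

\bibitem{vanwaarde2020}
H.~J. van Waarde, C.~De~Persis, M.~K. Camlibel, and P.~Tesi, ``Willems'
fundamental lemma for state-space systems and its extension to multiple
datasets,'' \emph{IEEE Control Syst. Lett.}, vol.~4, no.~3,
pp.~602--607, 2020.

\bibitem{coxson1987}
P.~G. Coxson and H.~Shapiro, ``Positive input reachability and
controllability of positive systems,'' \emph{Linear Algebra Appl.},
vol.~94, pp.~35--53, 1987.

\bibitem{farina2000}
L.~Farina and S.~Rinaldi, \emph{Positive Linear Systems: Theory and
Applications}. Wiley, 2000.

\bibitem{martinelli2022}
A.~Martinelli, M.~Gargiani, M.~Draskovic, and J.~Lygeros, ``Data-driven
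optimal control of affine systems: A linear programming perspective,''
arXiv:2203.12044, 2022.

\bibitem{padoan2025}
A.~Padoan, J.~Eising, and I.~Markovsky, ``From time series to affine
systems,'' arXiv:2510.22089, 2025.

\end{thebibliography}

\end{document}
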